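# On the Cost of Self-Consistency and Invariance in Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mean response and its derivatives can be estimated separately, or all together by differentiating one fitted curve. We determine the order of the worst-case loss in pointwise accuracy from the second approach on an interval. For any known class of smooth functions with bounded derivatives, any fixed design, and any error model, one curve estimates the mean response and its first $J$ derivatives with root mean square errors at most $2J+4$ times the separate minimax errors, at every point, up to an arbitrarily small additive term. Linear growth in $J$ is necessary. With Gaussian errors and sufficiently many distinct design points, there are convex classes on which keeping $J$ derivatives within a prescribed factor of minimax forces the estimator of the mean response itself to lose a factor close to $J-1$. When the minimax errors are positive, one sequence of curves attains the minimax rates of all derivatives up to an arbitrarily slowly diverging factor. That factor cannot be removed in general. With an equispaced design and Gaussian errors, there is a convex class of analytic functions on which any finite number of derivatives can be estimated self-consistently at the minimax rates, uniformly in location, but all of them cannot.

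Key words: Invariance, minimax risk, nonparametric regression, plug-in property, projection constant, self-consistency.

## 1 Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\epsilon_i\quad\text{for } i\in\{1,\dots,n\},\tag{1}$$

where the $x_i$ are fixed points of $[-1,1]$, the law of the error vector lies in a known family, and $\mu$ lies in a known class $\mathcal F\subset C^\infty[-1,1]$. We assume throughout that $\sup_{\mu\in\mathcal F}\|\mu^{(j)}\|_\infty<\infty$ for each $j\ge0$. "Gaussian errors" will mean independent $N(0,1)$ errors.

Charnigo and Srinivasan [3, 4] proposed two requirements for estimators of $\mu$ and its derivatives.

**Property P1: Self-Consistency.** Each derivative of $\mu$ is estimated by the corresponding derivative of one curve $\widehat\mu$.

**Property P2: Invariance.** A request for further derivatives does not change the estimators already reported.

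A method with both properties amounts to a single sequence of smooth curves $\widehat\mu_n$ that serves for every derivative. In [4] such a sequence is constructed for analytic mean responses satisfying

$$\|\mu^{(j)}\|_\infty/j!\le K_02^{-j}\quad\text{for all } j\ge0.\tag{2}$$

The convergence rates obtained there are slower than every power of $n$. The authors ask whether better rates are possible, and they point out that no benchmark is available under P1 and P2, since the optimal rates of Stone [15] were derived without these constraints.

We provide such a benchmark for pointwise risk. For a real-valued statistic $T$, put

$$R_j(x;T):=\sup\left[\mathbb E\{T-\mu^{(j)}(x)\}^2\right]^{1/2}\quad\text{and}\quad r_j(x):=\inf_TR_j(x;T),$$

where the supremum is over $\mu\in\mathcal F$ and the permitted error laws. Thus $r_j(x)$ is the best accuracy available to someone interested only in $\mu^{(j)}(x)$. We call the problem "regular" if $r_j(x)>0$ for all $j$ and $x$. With Gaussian errors, this says only that no $\mu^{(j)}(x)$ is constant over $\mathcal F$. In a regular problem, the cost at order $j$ of using the curve $\widehat\mu$ is

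$$\rho_j(\widehat\mu):=\sup_{x\in[-1,1]}\frac{R_j\big(x;\widehat\mu^{(j)}(x)\big)}{r_j(x)}.\tag{3}$$

Whenever $\rho_0,\dots,\rho_J$ are discussed, $\widehat\mu$ may be any Borel map from the data into $C^J[-1,1]$.

We have two main findings. The first is that, for $J\ge2$,

$$J-1\ \le\ \sup_{\text{regular problems}}\ \inf_{\widehat\mu}\ \max_{0\le j\le J}\rho_j(\widehat\mu)\ \le\ 2J+4.\tag{4}$$

In terms of mean square error, the worst-case cost of self-consistency is therefore of exact order $J^2$. Moreover, the lower bound falls on $\rho_0$. Asking for more derivatives can force the estimator of $\mu$ itself to become worse.

The second finding concerns invariance. In regular problems, P1 and P2 are always compatible with the minimax rates multiplied by any sequence tending to infinity. They are not always compatible with the minimax rates themselves, even with an equispaced design, Gaussian errors, and a convex class satisfying (2). So the dependence of an estimator on the number of derivatives requested, which [4] set out to eliminate, is sometimes required for optimality.

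Earlier positive results concern particular kinds of classes. Efromovich [7] obtained simultaneous sharp estimation of a function and its derivatives over Sobolev classes under integrated squared error. Lepski [11] treated derivatives of densities over Nikol'skii classes. Liu and Li [13] obtained nearly optimal rates from differentiated Gaussian process estimators over Hölder, Sobolev, and analytic-type classes. For an ellipsoid with Gaussian errors, the theorems of Li [12] and Donoho [6] give one estimator that is minimax up to an absolute constant for every linear functional, so the cost does not grow with $J$.

The closest negative result we know is that of Bickel and Ritov [2], who showed that a globally rate-optimal estimator cannot be efficient for very large families of integral functionals. Our targets are only the values of $\mu$ and its derivatives, and each is compared with its own minimax risk.

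Section 2 establishes the upper bound in (4), and Section 3 establishes the lower bound. Section 4 treats all derivatives at once. Section 5 discusses the scope of the results. Proofs are collected in the Appendix. We write $\|Z\|_2$ for the root mean square of a random variable, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector.

## 2 Self-Consistent Estimation of Finitely Many Derivatives

Our first theorem requires neither convexity of $\mathcal F$ nor any condition on the design or the errors.

**Theorem 2.1** *Consider model (1). For every integer $J\ge0$ and every $\eta>0$, there is a polynomial-valued estimator $\widehat\mu$ such that*

$$R_j\big(x;\widehat\mu^{(j)}(x)\big)\le(2J+4)\,r_j(x)+\eta\quad\text{for all } x\in[-1,1]\text{ and } 0\le j\le J.$$

*In particular, if the problem is regular, then $\inf_{\widehat\mu}\max_{j\le J}\rho_j(\widehat\mu)\le2J+4$.*

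The construction begins with separate, nearly minimax estimators on a fine grid. We divide each by its risk and project the resulting vector onto a correspondingly rescaled space of splines. The risks may vary enormously with $x$ and $j$, so we need a bound on the projection that is unaffected by rescaling the coordinates.

For a subspace $V\subset\mathbb R^N$, let $V_i^-$ consist of the members of $V$ that vanish at all indices $\ge i$. Let $V_i^+$ consist of those that vanish at all indices $\le i$.

**Lemma 2.2** *Suppose that $V_i^-\oplus V_i^+$ has codimension at most $w$ in $V$ for every $i$. Then there is a linear projection $P$ of $\mathbb R^N$ onto $V$ with $\max_i\sum_k|P_{ik}|\le2w$.*

**Remark 1.** The proof bounds a weighted sum of the absolute entries of an orthogonal projection and then applies a minimax argument. Such sums are familiar from the theory of projection constants [10], and the same two-step strategy is used for routing in networks [8]. The ingredient supplied here is the bound $2w$. A related result is Shadrin's theorem [14] that orthogonal projections onto splines are bounded in the uniform norm independently of the knots.

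## 3 The Cost of Additional Derivatives

One might hope to protect the estimator of $\mu$ by tolerating a large loss $B$ for the derivatives. The next theorem shows that no value of $B$ suffices for all classes. A class is called symmetric if $\mathcal F=-\mathcal F$.

**Theorem 3.1** *Consider model (1) with Gaussian errors. Let $J\ge2$, $\gamma\in(0,1)$, and $B\ge1$. Suppose that the design consists of $n\ge\exp(C_\gamma J^2)$ distinct points, where $C_\gamma$ is a suitable constant depending only on $\gamma$. Then there is a convex, symmetric class of entire functions for which the problem is regular and every estimator with $\max_{1\le j\le J}\rho_j(\widehat\mu)\le B$ satisfies*

$$\rho_0(\widehat\mu)\ge(1-\gamma)(J-1).$$

A second bound holds at every sample size. It shows that the cost can be a power of $n$ once the number of derivatives is comparable to $n$.

**Theorem 3.2** *Consider model (1) with Gaussian errors and $n$ distinct design points. Let $J\ge2$ and $B\ge1$. Then there is a convex, symmetric class of entire functions for which the problem is regular and every estimator with $\max_{1\le j\le J}\rho_j(\widehat\mu)\le B$ satisfies*

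$$\rho_0(\widehat\mu)\ge\tfrac13\min\{n,J-1\}^{1/4}.$$

The argument has two steps. Section 3.1 exhibits a finite problem in which linear relations among the targets are costly to respect. Section 3.2 shows that accuracy for derivatives can force an estimator to respect those relations.

### 3.1 A finite problem on a tree

Fix positive integers $L$ and $M$. A "leaf" is a sequence

$$\alpha=(m_1,\sigma_1,\dots,m_L,\sigma_L),\qquad m_k\in\{1,\dots,M\},\quad\sigma_k\in\{-1,1\}.$$

Its "fork" of level $k$ is the initial segment $\alpha|k:=(m_1,\sigma_1,\dots,\sigma_{k-1},m_k)$, which stops just before $\sigma_k$. Let $V_{L,M}$ be the space of vectors, indexed by the leaves, of the form

$$f_\alpha=\sum_{k=1}^L\sigma_k(\alpha)\,d_{\alpha|k},\tag{5}$$

with one real coefficient $d_v$ for each fork $v$. If $v$ has level $k$, then

$$d_v=\text{the average of }\sigma_k(\alpha)f_\alpha\text{ over the leaves with }\alpha|k=v.\tag{6}$$

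For each leaf $\beta$, define $f^\beta\in V_{L,M}$ by setting $d_{\beta|k}:=\sigma_k(\beta)$ for $1\le k\le L$ and setting all other coefficients to zero. Then $f^\beta_\beta=|f^\beta|_\infty=L$.

Suppose that $\alpha$ and $\beta$ share exactly $m$ forks. If $m=0$, then $f^\beta_\alpha=0$. Otherwise their first $m-1$ signs agree, and $f_\alpha^\beta=m-1\pm1$. In both cases,

$$\Big|f^\beta_\alpha-\sum_{k=2}^L1_{\alpha|k=\beta|k}\Big|\le1.\tag{7}$$

Noisy indicators of the forks of $\beta$ therefore allow any one coordinate of $f^\beta$ to be estimated with error close to 1. When $M$ is large, however, both branches at a fork contain many false signals. The data then say almost nothing about which branch $\beta$ takes, and an estimator confined to $V_{L,M}$ loses one unit at each level.

**Lemma 3.3** *Let $A>0$, $\delta\in(0,1)$, and $M\ge32e^{A^2}/\delta^2$. Let $u_v\in\mathbb R^n$ be orthonormal vectors indexed by the forks. Suppose that, under the parameter $\beta$, we observe $Y\sim N(y^\beta,I_n)$, where $|y^\beta-A\sum_ku_{\beta|k}|\le\delta/4$. Then, for every estimator $\widehat f$ with values in $V_{L,M}$, there are leaves $\alpha$ and $\beta$ such that, under $\beta$,*

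$$\|\widehat f_\alpha-f_\alpha^\beta\|_2\ge L-L(L+1)\sqrt\delta.$$

### 3.2 Enforcing linear relations through derivatives

We say that a subspace $V\subset\mathbb R^N$ is "produced by $w$ registers" if it arises as follows. A state $a\in\mathbb R^w$ starts at zero and undergoes finitely many steps. Each step has the form

$$a\mapsto\Phi a\qquad\text{or}\qquad a\mapsto\Phi a+cb,\tag{8}$$

where the matrix $\Phi$ and the vector $b\ne0$ depend on the step, and $c$ is a new real input. After each of $N$ designated steps, a nonzero linear functional of the state is recorded. We require the linear map from inputs to records to be one-to-one with range $V$.

The space $V_{L,M}$ is produced by $L$ registers. Visit the leaves in lexicographic order, keep $d_{\alpha|k}$ in register $k$, and record (5) at each leaf. The leaves through any fork are consecutive, so each coefficient is entered only once. The map is one-to-one by (6).

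We will use the "jet" $(g(x),g'(x),\dots,g^{(w-1)}(x))$ of a function as the state. Let $0\le j\le w$ and $0<z<t$. There is exactly one polynomial $p$ of degree at most $w$ that has a given jet at $0$ and satisfies $p^{(j)}(z)=0$. Let $E(j,z,t)$ be the matrix taking the given jet to the jet of $p$ at $t$.

**Lemma 3.4** *Finite products of the matrices $E(j,z,t)$ are dense in the space of all real $w\times w$ matrices.*

Hence any computation of the form (8) can be imitated by a spline that is required only to have certain derivatives vanish at certain points. If a derivative nearly vanishes throughout $\mathcal F$, then its minimax risk is nearly zero, and an estimator of bounded cost must make it nearly vanish too. The next lemma makes this precise.

**Lemma 3.5** *Let $V\subset\mathbb R^N$ be produced by $w\ge1$ registers. Let $K,B\ge1$ and $\gamma\in(0,1]$. There exist points $t_1,\dots,t_N\in[0,1]$, a linear map $f\mapsto g_f$ from $V$ into $C^\infty[0,1]$, a continuous linear map $D:C^{w+1}[0,1]\to V$, and a number $\eta\in(0,1]$ with the following properties.*

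*(i) If $|f|_\infty\le K$, then $|g_f(t_i)-f_i|\le\gamma$ for all $i$.*

*(ii) Put $e_j(t):=\sup\{|g_f^{(j)}(t)|:f\in V,\ |f|_\infty\le K\}$. If a random element $G$ of $C^{w+1}[0,1]$ satisfies*

$$\|G^{(j)}(t)\|_2\le B\{e_j(t)+\eta\}\quad\text{for all }t\in[0,1]\text{ and }0\le j\le w+1,\tag{9}$$

*then $\|G(t_i)-(DG)_i\|_2\le\gamma$ for all $i$.*

**Remark 2.** The accumulation of one unit of loss per level resembles lower bounds for recursively constructed series-parallel graphs [9]. The second moment calculation in Lemma 3.3 is of the kind used for detecting paths in noise [1]. The finite problem behind Theorem 3.2 rests on a bias-variance argument in the spirit of [2] and [5].

## 4 Self-Consistent and Invariant Estimation of All Derivatives

We now fix $\mathcal F$ and let $n\to\infty$. The risks $r_j(x)$ and the costs (3) are computed at sample size $n$. Thus $\rho_j(\widehat\mu_n)=O(1)$ means that $\widehat\mu_n^{(j)}(x)$ attains the minimax rate uniformly in $x$.

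**Theorem 4.1** *Consider model (1) with any sequence of designs and error models, and suppose that the problem is regular for every $n$. Let $\kappa_n\to\infty$. Then there is one sequence of polynomial-valued estimators such that, for each $j\ge0$, we have $\rho_j(\widehat\mu_n)\le\kappa_n$ for all sufficiently large $n$.*

The final theorem shows that $\kappa_n$ cannot be replaced by constants, even if the constants may grow arbitrarily fast with $j$.

**Theorem 4.2** *Consider model (1) with Gaussian errors and $x_i=-1+2(i-1)/(n-1)$, $n\ge2$. There is a convex, symmetric class $\mathcal F$ of analytic functions, not depending on $n$, with*

$$\|\mu^{(j)}\|_\infty/j!\le14\cdot3^{-j}\quad\text{for all }\mu\in\mathcal F\text{ and }j\ge0,$$

*such that the problem is regular for every $n$ and the following statements hold.*

*(i) For each $J$, some sequence of estimators has $\rho_j(\widehat\mu_n)\le2J+5$ for all $j\le J$ and all $n$.*

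*(ii) If a sequence of infinitely differentiable estimators has $\rho_j(\widehat\mu_n)=O(1)$ for each $j\ge1$, then $\limsup_n\rho_0(\widehat\mu_n)=\infty$.*

**Remark 3.** Consider the full class (2), an equispaced design, and all independent zero-mean errors with variances below a given bound. Local polynomials of high degree give $\sup_xr_j(x)=O(n^{-1/2+\gamma})$ for every $j$ and $\gamma>0$. Theorem 4.1 with $\kappa_n:=\log n$ then gives these rates under P1 and P2. They also hold in the uniform norm, since $\|g\|_\infty\le\int(|g|+|g'|)$. This improves on the rates in [4]. Nearly parametric rates for analytic-type classes are already available from other methods [13]; the point of Theorem 4.1 is that it applies to every regular problem.

## 5 Discussion

Charnigo and Srinivasan [4] compared invariance to the Scheffé procedure, under which one fixed concession covers any number of later questions. Our results show how far the comparison extends. No fixed factor covers all derivatives for all classes, because each additional derivative supplies another register with which to constrain the values of the fitted curve. Yet the concession grows only linearly with the number of derivatives, which is why any divergent factor eventually covers each of them.

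The results concern pointwise risk over a known class. The estimator in Theorem 2.1 uses the risks $r_j(x)$ and estimators that nearly attain them, and we make no claim about adaptation or computational efficiency. The classes in the lower bounds were constructed for the purpose, and familiar classes can behave much better. We have not closed the asymptotic factor of two between the two sides of (4), and we do not claim that the exponent $1/4$ in Theorem 3.2 is best possible.

## Appendix

**Proof of Lemma 2.2.** Let $\nu_1,\dots,\nu_N$ be positive numbers with sum 1. Partition $[0,1]$ into consecutive intervals $I_i$ of lengths $\nu_i$, and identify vectors with step functions on this partition, extended by zero outside $[0,1]$. Let $\Pi(s,s')$ be the kernel of the orthogonal projection of $L^2[0,1]$ onto $V$, with value $\Pi_{ik}$ on $I_i\times I_k$. Then $P^\nu_{ik}:=\Pi_{ik}\nu_k$ defines a projection of $\mathbb R^N$ onto $V$, and

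$$\sum_i\nu_i\sum_k|P^\nu_{ik}|=\iint|\Pi(s,s')|\,ds\,ds'=4\int_0^1\!\int_0^\infty|\Pi(t-u,t+u)|\,du\,dt.\tag{10}$$

Fix $t$ in the interior of $I_i$. The space $V$ is the orthogonal sum of $V_i^-$, $V_i^+$, and a space with an orthonormal basis $\phi_1,\dots,\phi_m$, where $m\le w$. Functions in $V_i^-$ vanish to the right of $t$, and those in $V_i^+$ vanish to its left. Hence $\Pi(t-u,t+u)=\sum_l\phi_l(t-u)\phi_l(t+u)$ for $u>0$, and

$$\int_0^\infty|\Pi(t-u,t+u)|\,du\le\sum_l\int_0^\infty\frac{\phi_l(t-u)^2+\phi_l(t+u)^2}{2}\,du\le\frac w2.$$

So (10) is at most $2w$.

The projections onto $V$ form an affine set, on which $F_i(P):=\sum_k|P_{ik}|$ is convex and $\max_iF_i$ attains its minimum. Suppose that this minimum exceeds some $c>2w$. Then the convex set of vectors that dominate $(F_i(P))_i$ for some $P$ is disjoint from $(-\infty,c]^N$. Separation gives a probability vector $\nu$ with $\sum_i\nu_iF_i(P)\ge c$ for all $P$. Because $F_i\ge0$, mixing $\nu$ with a small multiple of the uniform distribution makes its entries positive while keeping these sums above $2w$. This contradicts the bound on (10). ■

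**Proof of Theorem 2.1.** Let $K>0$ bound $\|\mu^{(j)}\|_\infty$ for $\mu\in\mathcal F$ and $j\le J+2$. Using the zero estimator, and using one statistic at two locations, gives

$$r_j(x)\le K\quad\text{and}\quad|r_j(x)-r_j(x')|\le K|x-x'|\qquad\text{for }j\le J.\tag{11}$$

Divide $[-1,1]$ into cells of equal length $h\le1$. Let $S$ be the space of $C^J$ functions that are polynomials of degree at most $J+1$ on each cell. For $\mu\in\mathcal F$, let $s_\mu\in S$ agree with $\mu$ through order $J$ at $-1$, and let $s_\mu^{(J+1)}$ equal, on each cell, the value of $\mu^{(J+1)}$ at the left endpoint. Repeated integration gives $\|s_\mu^{(j)}-\mu^{(j)}\|_\infty\le\theta:=2^{J+1}Kh$ for $j\le J$.

List the following functionals on $S$ from left to right as $\ell_1,\dots,\ell_N$: the derivatives of orders $0,\dots,J$ at each grid point and, between consecutive grid points, the constant value of $s^{(J+1)}$. If $\ell_i(s)=s^{(j)}(x)$ with $j\le J$, put $\omega_i:=r_j(x)+2\theta$ and choose $T_i$ with $R_j(x;T_i)\le r_j(x)+\theta$. For the other indices, put $\omega_i:=K$ and $T_i:=0$. Under every $\mu$ and every error law,

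$$\|T_i-\ell_i(s_\mu)\|_2\le\omega_i\quad\text{for all }i.$$

The map $s\mapsto(\ell_i(s)/\omega_i)_i$ is one-to-one. Call its range $V$. Given $i$, choose a closed cell that determines $\ell_i$. The splines vanishing on this cell have codimension at most $J+2$. Each of them is the sum of a spline supported to the left of the cell and a spline supported to its right, and these correspond to members of $V_i^-$ and $V_i^+$. Lemma 2.2 therefore applies with $w=J+2$.

Let $\widehat s\in S$ correspond to $P\{(T_i/\omega_i)_i\}$. Since $P$ fixes $V$, the Minkowski inequality yields

$$\|\ell_i(\widehat s-s_\mu)\|_2\le\omega_i\sum_k|P_{ik}|\frac{\|T_k-\ell_k(s_\mu)\|_2}{\omega_k}\le(2J+4)\omega_i.\tag{12}$$

For arbitrary $x$, expand $(\widehat s-s_\mu)^{(j)}(x)$ about the left endpoint of the cell containing $x$. The $\omega_i$ are bounded independently of $h$, so (11) and (12) give

$$\|\widehat s^{(j)}(x)-\mu^{(j)}(x)\|_2\le(2J+4)r_j(x)+Ch,$$

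where $C$ depends only on $J$ and $K$. Fix $h$ with $Ch\le\eta/2$.

By (12), the coefficients of $\widehat s$ in a fixed basis of $S$ have uniformly bounded second moments. Replace the basis functions by polynomials sufficiently close to them in $C^J[-1,1]$. This changes each root mean square error by at most $\eta/2$ and defines $\widehat\mu$. In a regular problem, (11) shows that $r_0,\dots,r_J$ are bounded away from zero, which gives the last assertion. ■

**Proof of Lemma 3.3.** We may assume that $\|\widehat f_\alpha-f^\beta_\alpha\|_2\le L$ for all $\alpha$ and $\beta$. By (6), the coefficients $\widehat d_v$ of $\widehat f$ then satisfy $\|\widehat d_v\|_2\le L+1$ under every $\beta$.

Fix a fork $v$ of level $k$ and a sign $\sigma$. Let $p_{v,\sigma}$ be the average density of $Y$ over the leaves with $\beta|k=v$ and $\sigma_k(\beta)=\sigma$. Define $\bar p_{v,\sigma}$ in the same way, with $y^\beta$ replaced by $A\sum_lu_{\beta|l}$. The $L^1$ distance between two normal densities with identity covariance is at most the distance between their means. Hence $\int|p_{v,\sigma}-\bar p_{v,\sigma}|\le\delta/4$.

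Let $q_v$ be the normal density with identity covariance and mean $A\sum_{l\le k}u_{\beta|l}$, which depends only on $v$. Draw two independent uniform leaves from those just averaged over, and let $U$ count their common forks of level greater than $k$. Then $\mathbb P(U\ge m)\le M^{-m}$, so

$$\int\frac{\bar p_{v,\sigma}^2}{q_v}-1=\mathbb E\,e^{A^2U}-1\le\sum_{m\ge1}\left(\frac{e^{A^2}}M\right)^m\le\frac{\delta^2}{16}.$$

It follows that $\int|\bar p_{v,\sigma}-q_v|\le\delta/4$, and hence that $\int|p_{v,1}-p_{v,-1}|\le\delta$. By the Cauchy-Schwarz inequality,

$$\frac12\left|\int\widehat d_v\,(p_{v,1}-p_{v,-1})\right|\le\frac{\sqrt\delta}2\left\{\int\widehat d_v^{\,2}\,(p_{v,1}+p_{v,-1})\right\}^{1/2}\le(L+1)\sqrt\delta.$$

By (5), the average over $\beta$ of $\mathbb E_\beta\widehat f_\beta$ is the sum over $k$ of the averages of $\frac12\int\widehat d_v(p_{v,1}-p_{v,-1})$ over the forks of level $k$. It is therefore at most $L(L+1)\sqrt\delta$. Since $f^\beta_\beta=L$, the conclusion holds for some $\alpha=\beta$. ■

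**Proof of Lemma 3.4.** Let $\mathcal S$ be the closure of the set of finite products. It is closed under multiplication. We show by induction on $k$ that $\mathcal S$ contains $\operatorname{diag}(I_{w-k},C)$ for every $k\times k$ matrix $C$. The case $k=0$ holds because $E(w,t/2,t)\to I_w$ as $t\to0$.

Assume the claim for $k-1$. Let $T$ and $E_z$ denote the matrices $E(k,z,1)$ and $E(0,z,1)$ formed with $k$ in place of $w$, where $0<z<1$. Thus $T$ translates by 1 the jet of a polynomial of degree less than $k$. Put

$$\Delta_t:=\operatorname{diag}(I_{w-k},1,t,\dots,t^{k-1}).$$

By the induction hypothesis, $\Delta_t$ and $\Delta_t^{-1}$ lie in $\mathcal S$. As $t\to0$,

$$\Delta_tE(w,zt,t)\Delta_t^{-1}\to\operatorname{diag}(I_{w-k},T),\qquad\Delta_tE(w-k,zt,t)\Delta_t^{-1}\to\operatorname{diag}(I_{w-k},E_z).$$

Indeed, if $p$ is the polynomial with initial jet $\Delta_t^{-1}a$, then $x\mapsto p^{(w-k)}(tx)$ does not depend on $t$. This identifies the last $k$ coordinates. It also shows that $p^{(w-k)}$ is bounded on $[0,t]$ uniformly in $t$, so the first $w-k$ coordinates change by $O(t)$.

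It remains to show that $T$, the $E_z$, and the matrices $\operatorname{diag}(1,C')$ generate a dense set of $k\times k$ matrices. For $k=1$, the number $E_z=1-1/z$ takes every negative value, which suffices.

Let $k\ge2$, and let $\mathbf e$ be the first unit vector. The matrix $T$ is invertible and fixes $\mathbf e$, and the off-diagonal part of its first row is nonzero. The matrices $\operatorname{diag}(1,C_1)\,T\operatorname{diag}(1,C_2)$ and $\operatorname{diag}(1,C_1)$ therefore include every invertible matrix fixing $\mathbf e$.

The matrix $E_{1/2}$ is invertible, because a polynomial of degree at most $k$ with a $k$-fold zero at 1 and a zero at $1/2$ vanishes identically. Also, $E_{1/2}\mathbf e$ is the jet of $1-(2x)^k$ at 1, which is not parallel to $\mathbf e$.

Now let $C$ be invertible with $C\mathbf e$ not parallel to $\mathbf e$. Choose an invertible $U$ that fixes $\mathbf e$ and takes $E_{1/2}\mathbf e$ to $C\mathbf e$. Then $U':=(UE_{1/2})^{-1}C$ fixes $\mathbf e$, and $C=UE_{1/2}U'$. Such matrices $C$ are dense. ■

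**Proof of Lemma 3.5.** There are three parts: constructing a spline space, approximating a general function from that space, and smoothing.

*The spline space.* By changing basis at each step, we may assume that every record is the first coordinate of the state. Write $Oc$ for the vector of records produced by the input vector $c$. Put $\theta:=\gamma/\{2NB(K+3)\}$.

We place cells end to end, starting at 0 with the zero jet. Each cell carries a polynomial of degree at most $w$, and jets match at the knots. A "constrained" cell imposes one condition $p^{(j)}(z)=0$ at a marked interior point $z$. It acts on the jet by one of the matrices in Lemma 3.4. A "free" cell has length 1, is marked at its midpoint, and has $p^{(w)}$ equal to an input $c$. It acts by $a\mapsto Ta+cu$, where $T$ is invertible and $u\ne0$.

Choose an invertible $\Gamma$ with $\Gamma u=b$. Then

$$\Phi a+cb=\Gamma\{T(T^{-1}\Gamma^{-1}\Phi)a+cu\}.$$

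So Lemma 3.4 allows either kind of step in (8) to be approximated arbitrarily well by finitely many cells. Do this for every step, and rescale the union of the cells to $[0,1]$. Let $t_i$ be the knot at which the $i$th recorded step ends.

We obtain splines $s_c$, linear and one-to-one in $c$, for which the map $O'c:=(s_c(t_i))_i$ is as close to $O$ as we wish. Since $O$ is one-to-one, we can arrange that

$$|O'c-Oc|_\infty\le\theta\min\{|Oc|_\infty,|O'c|_\infty\}\quad\text{for all }c.\tag{13}$$

The cells are now fixed. Constants $C$ below may depend on them and on $K$.

*Approximation.* Let $S$ be the space of all $C^{w-1}$ splines of degree at most $w$ on these cells. Define

$$q_0(g):=\sum_{j<w}|g^{(j)}(0)|+\sum_{\text{constrained cells}}|g^{(j)}(z)|,\qquad q_1(g):=\sum_{\text{cells}}\int_{\text{cell}}|g^{(w)}(t)-g^{(w)}(z)|\,dt,$$

where $j$ and $z$ in a sum over cells are those of the cell. The null space of the seminorm $q_0$ on $S$ is exactly $\{s_c\}$. If $Q$ is a linear projection of $S$ onto this null space, then finite dimensionality gives $\|s-Qs\|_\infty\le Cq_0(s)$.

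For $G\in C^{w+1}[0,1]$, let $\bar G\in S$ have the same jet as $G$ at 0, with $\bar G^{(w)}=G^{(w)}(z)$ on each cell. Then $\|G^{(j)}-\bar G^{(j)}\|_\infty\le q_1(G)$ for $j<w$, and so $q_0(\bar G)\le q_0(G)+Cq_1(G)$. Define $c(G)$ by $s_{c(G)}=Q\bar G$, and put $DG:=Oc(G)$. We have

$$\|G-s_{c(G)}\|_\infty\le C\{q_0(G)+q_1(G)\}.\tag{14}$$

*Smoothing.* Let $\zeta>0$ be smaller than every distance between a marked point and an endpoint of its cell. Let $Z$ be the set of points within distance $\zeta$ of an interior knot. Fix a smooth kernel supported in $(-1,1)$, with integral 1 and vanishing moments of orders $1,\dots,w$. For $f=Oc$, extend $s_c$ polynomially beyond $[0,1]$, and let $g_f$ be its convolution with this kernel at bandwidth $\zeta$.

Then $g_f=s_c$ outside $Z$. Uniformly over $|f|_\infty\le K$, the derivative $g_f^{(w)}$ is bounded independently of $\zeta$, and $\|g_f-s_c\|_\infty\to0$ as $\zeta\to0$. Since $\theta K\le\gamma/2$, assertion (i) follows from (13) when $\zeta$ is small.

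The envelopes $e_j$ vanish at every pair $(j,t)$ occurring in $q_0$. Also, $e_{w+1}=0$ outside $Z$, and $e_w\le C$. Since

$$q_1(G)\le\int_{[0,1]\setminus Z}|G^{(w+1)}|+\int_Z|G^{(w)}|+2\zeta\sum_{\text{cells}}|G^{(w)}(z)|,$$

assumption (9) and the Minkowski inequality give $\|q_0(G)+q_1(G)\|_2\le CB(\zeta+\eta)$. By (14), we may fix $\zeta$ and $\eta$ so small that

$$\|G(t_i)-(O'c(G))_i\|_2\le\theta\quad\text{for all }i.$$

Assertion (i) and (9) give $\|G(t_i)\|_2\le B(K+2)$. Hence $|O'c(G)|_\infty$ has root mean square at most $NB(K+3)$. Finally, (13) yields

$$\|G(t_i)-(DG)_i\|_2\le\theta+\theta NB(K+3)\le\gamma.\qquad■$$

**Proof of Theorems 3.1 and 3.2.** We give a reduction common to both theorems and then apply it twice.

*Reduction.* Let $V\subset\mathbb R^N$ be produced by $w\le J-1$ registers. Let $\Theta$ be a compact, convex, symmetric set of pairs $(y,f)\in\mathbb R^n\times V$. Suppose that, when $Y\sim N(y,I_n)$, the following hold for some $b,\lambda>0$.

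(a) Each $f_i$ has a linear estimator with root mean square error at most $b$ throughout $\Theta$.

(b) For every $V$-valued estimator, the supremum over $\Theta$ and $i$ of $\|\widehat f_i-f_i\|_2$ is at least $\lambda$.

We show that, for any $\lambda'<\lambda/b$, there is a class of the required kind on which $\max_{1\le j\le J}\rho_j\le B$ implies $\rho_0\ge\lambda'$.

We may assume that $B\ge\lambda/b$. Apply Lemma 3.5 with a bound $K$ for $|f|_\infty$ on $\Theta$, with $B+1$ in place of $B$, and with a small $\gamma'$ in place of $\gamma$. Let $\tau(t):=x_*+ht$, $0<h\le1$, map $[0,1]$ onto a subinterval of $[-1,1]$ that contains no design point.

For any $\eta'>0$, there are polynomials $p_{y,f}$, linear in $(y,f)$, such that, on $\Theta$,

$$p_{y,f}(x_i)=y_i\ \text{ for all }i,\qquad\|(p_{y,f}\circ\tau-g_f)^{(j)}\|_\infty\le\eta'\ \text{ for }j\le w+1.$$

To obtain them, work with a basis of $\mathbb R^n\times V$. For each basis element, take a smooth function with the desired values at the design points and on the subinterval. Approximate it in $C^{w+1}$ by a polynomial, and correct the small residuals at the design points by Lagrange interpolation.

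Take $4\eta'\le\min\{\eta,\gamma'\}$, and put

$$\mathcal F:=\{p_{y,f}+c\eta'e^x:(y,f)\in\Theta,\ |c|\le1\}.$$

This class is convex and symmetric. It contains $0$ and $\eta'e^x$, so the problem is regular. Every member satisfies $|(\mu\circ\tau)^{(j)}(t)|\le e_j(t)+\eta$ for $j\le w+1$. The zero estimator therefore gives

$$h^jr_j(\tau(t))\le e_j(t)+\eta.$$

If $\eta'$ is small enough, the linear estimators in (a) give $r_0(\tau(t_i))\le b+2\gamma'$.

Suppose that $\rho_1,\dots,\rho_J\le B$. If $\rho_0>B$, there is nothing to prove. Otherwise $G:=\widehat\mu\circ\tau$ satisfies (9) with constant $B+1$. Under $\mu=p_{y,f}$ we have $Y\sim N(y,I_n)$, and Lemma 3.5 gives

$$\|(DG)_i-f_i\|_2\le\rho_0(b+2\gamma')+3\gamma'.$$

By (b), the right side is at least $\lambda$. For sufficiently small $\gamma'$, this implies $\rho_0\ge\lambda'$.

*Application to Theorem 3.1.* Put

$$L:=J-1,\quad A^2:=L/\gamma,\quad\sqrt\delta:=\frac{\gamma}{4(L+1)},\quad M:=\lceil32e^{A^2}/\delta^2\rceil.$$

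There are at most $(2M)^L\le\exp(C_\gamma J^2)$ forks, so the $u_v$ may be taken to be distinct coordinate vectors in $\mathbb R^n$. Let $V:=V_{L,M}$, and let $\Theta$ be the convex hull of the pairs $\pm(A\sum_ku_{\beta|k},f^\beta)$.

By (7), the estimator $A^{-1}\sum_{k\ge2}\langle u_{\alpha|k},Y\rangle$ of $f_\alpha$ has absolute bias at most 1 on $\Theta$. Its variance is at most $\gamma$. So (a) holds with $b=1+\gamma/2$. Lemma 3.3 gives (b) with $\lambda=(1-\gamma/4)L$. These values satisfy $\lambda/b>(1-\gamma)L$.

*Application to Theorem 3.2.* Put $m:=\min\{n,J-1\}$ and $a:=m^{-1/4}$. For $\vartheta\in\mathbb R^m$, let $f(\vartheta)$ list the numbers $\vartheta_i/a$ for $i\le m$ and $\langle\sigma,\vartheta\rangle/\sqrt m$ for $\sigma\in\{-1,1\}^m$. The range $V$ is produced by $m$ registers: enter $\vartheta$, and then make the records. Let $\Theta$ consist of the pairs $((\vartheta,0),f(\vartheta))$ with $\vartheta\in[-a,a]^m$. The estimators $0$ and $\sum_{i\le m}\sigma_iY_i/\sqrt m$ show that (a) holds with $b=1$.

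Suppose that all coordinates of $f(\widehat\vartheta)$ have root mean square error at most $\Lambda$ on $\Theta$. Draw $\sigma$ uniformly, and set $\vartheta=a\sigma$. Then

$$\mathbb E\langle\sigma,\widehat\vartheta\rangle\ge am-\Lambda\sqrt m.$$

Now fix all signs except $\sigma_i$, and let $\mathbb E_0$ denote expectation when $\vartheta_i$ is replaced by 0. Averaging over $\sigma_i$ gives

$$\mathbb E[\sigma_i\widehat\vartheta_i]=\mathbb E_0\big[\widehat\vartheta_i\,e^{-a^2/2}\sinh(aY_i)\big]\le\Lambda a\sqrt{\sinh(a^2)}\le1.1\,\Lambda a^2.$$

Therefore $am\le\Lambda\sqrt m+1.1\Lambda a^2m$. So (b) holds with $\lambda=m^{1/4}/2.1>m^{1/4}/3$. ■

**Proof of Theorem 4.1.** Put $J_n:=\max\{0,\lfloor(\kappa_n-5)/2\rfloor\}$. By Theorem 2.1, there is a polynomial-valued $\widehat\mu_n$ with $\rho_j(\widehat\mu_n)\le2J_n+5$ for $j\le J_n$. For any fixed $j$ and all large $n$, we have $j\le J_n$ and $2J_n+5\le\kappa_n$. ■

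**Proof of Theorem 4.2.** We construct the class in stages, bound its minimax risks along a subsequence of sample sizes, and then apply Lemma 3.3. We identify a function with its vector of values at the design points when writing $\langle\cdot,\cdot\rangle_n$ for the Euclidean inner product and $|\cdot|_n$ for its norm. We also put

$$\|g\|_{C^J}:=\max_{j\le J}\|g^{(j)}\|_\infty,\qquad\|g\|_*:=\sup_{j\ge0}\,3^j\|g^{(j)}\|_\infty/j!.$$

*Construction.* Let $L_1,L_2,\dots$ be a sequence in which every positive integer occurs infinitely often. Stage $k$ produces a sample size $n_k$ and finitely many polynomials $\mu_{k,\beta}$. The following choices are made in order.

First, put $L:=L_k$, $J:=L+1$, $A:=\sqrt L$, $\delta:=(2L+2)^{-2}$, and $M:=\lceil32e^{L}/\delta^2\rceil$. Apply Lemma 3.5 to $V_{L,M}$ with $w=K=L$, $B=k+1$, and $\gamma=1$. This yields $t_\alpha$, $g_f$, $e_j$, $D$, and $\eta$.

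Second, let $W$ be the span of $e^x$ and the polynomials from earlier stages. Let $\Psi$ be a space of polynomials whose dimension is $\dim W$ plus the number of forks. By convergence of Riemann sums and equivalence of norms in finite dimensions, there is a constant $C_1$ such that, for all large $n$,

$$\|g\|_{C^J}\le C_1n^{-1/2}|g|_n\quad\text{for all }g\in W+\Psi.\tag{15}$$

Put $H:=2\{C_1(\sqrt{\dim W}+L+2)+1\}/\eta$.

Third, choose $h\in(0,1/2)$ and polynomials $p_f$, linear in $f$, such that, whenever $|f|_\infty\le L$,

$$\left|\frac{d^j}{dt^j}\{p_f(ht)-g_f(t)\}\right|\le\frac\eta2\ \text{ for }t\in[0,1],\ j\le J,\qquad H^2\int_{-1}^1p_f^2\le\frac{\delta^2}{16}.\tag{16}$$

To do so, extend the $g_f$, linearly in $f$, to smooth functions supported in $[-1,2]$. The squared $L^2$ norm of $g_f(x/h)$ is then $O(h)$. Take $h$ small, and approximate these functions by polynomials in $C^J[-1,1]$.

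Fourth, for large $n$, choose polynomials $u_v\in\Psi$, one for each fork, that are orthonormal and orthogonal to $W$ with respect to $\langle\cdot,\cdot\rangle_n$. Put $a:=Hn^{-1/2}$ and

$$\mu_{k,\beta}:=A\sum_{l=1}^Lu_{\beta|l}+a\,p_{f^\beta}.$$

These polynomials lie in a fixed finite-dimensional space and tend to zero as $n\to\infty$. By (16), $\lim_n|ap_{f^\beta}|_n^2\le\delta^2/32$. We can therefore fix $n=n_k$, larger than all earlier sample sizes, so that (15) holds and, for every $\beta$,

$$|ap_{f^\beta}|_n\le\delta/4,\qquad\|\mu_{k,\beta}\|_*\le2^{-k},\qquad\|\mu_{k,\beta}\|_{C^{L_i+1}}\le2^{-k}n_i^{-1/2}\ \text{ for all }i<k.\tag{17}$$

Let $\mathcal F_k$ be the convex hull of the $\pm\mu_{k,\beta}$, and define

$$\mathcal F:=\Big\{ce^x+\sum_{k\ge1}\mu_k:|c|\le1,\ \mu_k\in\mathcal F_k\Big\}.$$

This class is convex and symmetric. Since $\|e^x\|_*=9e/2<13$, its members satisfy $\|\mu\|_*\le14$ and are analytic. It contains $0$ and $e^x$, so the problem is regular. Assertion (i) now follows from Theorem 2.1.

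*Minimax risks at $n=n_k$.* We use the notation of stage $k$. Each $\mu\in\mathcal F$ has the form

$$\mu=\omega+\psi+ap_f+\chi.$$

Here $\omega\in W$, the pair $(\psi,f)$ lies in the convex hull of the pairs $\pm(A\sum_lu_{\beta|l},f^\beta)$, and $\chi$ comes from later stages. By construction, $|\psi|_n\le L$, $|ap_f|_n\le1$, $\|\chi\|_{C^J}\le n^{-1/2}$, and $|\chi|_n\le1$.

Let $\widehat\omega$ be the least squares fit from $W$. Since $\psi$ is orthogonal to $W$, the root mean square of $|\widehat\omega-\omega|_n$ is at most $\sqrt{\dim W}+2$. By (15) and the choice of $H$,

$$\|(\widehat\omega-\omega-\psi-\chi)^{(j)}(x)\|_2\le a\eta/2\quad\text{for all }x\text{ and }j\le J.\tag{18}$$

Using $\widehat\omega^{(j)}(ht)$ as an estimator, we obtain from (16) and (18) that

$$h^jr_j(ht)\le a\{e_j(t)+\eta\}\quad\text{for }t\in[0,1]\text{ and }j\le J.\tag{19}$$

Next, put $T_\alpha:=A^{-1}\sum_{l\ge2}\langle u_{\alpha|l},Y\rangle_n$. Its coefficient vector has norm at most 1 and is orthogonal to $W$. By (7), the contribution of $\psi$ is within 1 of $f_\alpha$. The contributions of $ap_f$, of $\chi$, and of the errors each have root mean square at most 1. Hence $\|T_\alpha-f_\alpha\|_2\le4$. Using $\widehat\omega(ht_\alpha)+aT_\alpha$ as an estimator, we obtain from (16), (18), and Lemma 3.5(i) that

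$$r_0(ht_\alpha)\le a(4+1+\eta)\le6a.\tag{20}$$

*Conclusion.* Suppose that $\rho_j(\widehat\mu_{n_k})\le k$ for $0\le j\le J$. Let $\mu=\mu_{k,\beta}$, and put $G(t):=\widehat\mu_{n_k}(ht)/a$. By (15), (16), and the choice of $H$, the derivatives of $t\mapsto\mu(ht)/a$ through order $J$ are within $\eta$ of those of $g_{f^\beta}$. Together with (19), this shows that $G$ satisfies (9) with $B=k+1$. Lemma 3.5 and (20) then give

$$\|(DG)_\alpha-f_\alpha^\beta\|_2\le6\rho_0(\widehat\mu_{n_k})+3\quad\text{for all }\alpha\text{ and }\beta.$$

The first inequality in (17) allows us to apply Lemma 3.3 to $DG$. Since $(L+1)\sqrt\delta=1/2$, we conclude that

$$6\rho_0(\widehat\mu_{n_k})+3\ge L_k/2.\tag{21}$$

Finally, suppose that (ii) fails. Then $\limsup_n\rho_j(\widehat\mu_n)<\infty$ for every $j\ge0$. Fix an integer $L>12\limsup_n\rho_0(\widehat\mu_n)+6$. There are infinitely many $k$ with $L_k=L$, and all sufficiently large such $k$ satisfy $\rho_j(\widehat\mu_{n_k})\le k$ for $j\le L+1$. Thus (21) holds along an infinite subsequence, which contradicts the choice of $L$. ■
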